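# Four Words per Block: A Short Proof of Temporal Compression for Sharp Counterfactual Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharp counterfactual bound optimizes over one response law per time step, so its representation can grow with the horizon. For a three-state, binary-successor model with a one-defect terminal cost, Anonymous (2026) shows that $(392n+81)490^r$ attained vectors suffice, where $n$ is the horizon and $r$ counts exceptional layers. We give a short elementary proof of the stronger bound $4\cdot 80^r$, which is independent of $n$. A law affects a cost only through three meeting probabilities, and this makes the local choices explicit. A two-step comparison then shows that four words suffice for a compressible block of any length. Multiplying over blocks proves the theorem, including its bit-complexity and certificate claims. The constant four is optimal.

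## 1 Introduction

Two counterfactual copies of a Markov chain are driven by the same random maps. The transition matrices fix only the marginals of those maps. The least compatible expected cost is therefore a minimum over sequences of laws, and its minimizer changes with the initial distribution of the pair. The question is: *how many sequences are needed to serve every initial distribution?*

The response-function formulation is due to Balke & Pearl (1994), and Haugh & Singal (2023) study it in dynamic models. The main theorem of Anonymous (2026, Theorem 4), hereafter *the source*, answers the question for three states. Its proof uses identities and inequalities among $6\times6$ matrices, a seven-word reduction, tables of triangle slacks, a separate construction for quasimetric costs, and a count of histories by the time they first become quasimetric. The proof below needs none of these and invokes no result of the source.

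For example, let one row move to $c$ or $a$, and another to $c$ or $b$. Raising their probability of meeting by $\varepsilon$ lowers the expected cost by $\varepsilon(v_{ac}+v_{cb}-v_{ab})$. Rows should therefore meet as often as possible unless a triangle inequality fails.

**Two simplifications.** First, this observation replaces the matrix calculations (Lemma 2). Second, the branches that produce the source's factor $n$ are redundant: each lies above a convex combination of two values already kept (Lemma 7). Four values per block remain, and the final count is a product.

## 2 Shared mechanisms: the three-state model and covering families

**Model.** The states are $0,1,2$. Layer $t\in\{0,\dots,n-1\}$ is a rational stochastic matrix $P_t$ whose row $i$ has exactly one zero, at the *omitted* state $m_t(i)$. A *law* $q\in Q_t$ is the distribution of a random map $F$ with $\Pr(F(i)=a)=P_t(i,a)$. The eight possible maps form the corners of a cube. The polytope $Q_t\subset\mathbb R^8_+$ is defined by four equations: total mass and one marginal per row.

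A *cost* is a nonnegative $3\times3$ array with zero diagonal, regarded as a point of $\mathbb R^6_+$. Its *child* under $q$ is the cost

$$[K_t(q)v]_{ij}=\mathbb E_q\,v_{F(i),F(j)}. \tag{1}$$

This is affine in $q$, and linear and order-preserving in $v$. We drop $t$ when the layer is understood.

A *word* is a sequence $w\in\prod_tQ_t$, with maps drawn independently across time. For a terminal cost $g$ and an *entrance* $d\in\mathbb R^6_+$, the value of $w$ and the sharp bound are

$$V_w=K_0(q_0)\cdots K_{n-1}(q_{n-1})g,\qquad L(d)=\min_w d^TV_w .$$

A finite set $H$ of word values is *sufficient* if $L(d)=\min_{v\in H}d^Tv$ for every $d\ge0$. Appendix A describes the surrounding structural causal model (SCM), whose full encoding length is $B^*$.

**Definition 1 (Layer types).** *A layer has type D, X or S according as its rows omit three, two or one distinct states. It is compressible if it is*

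- *D-fair: type D, with all positive entries equal to $1/2$;*
- *X-matched: type X, with the two rows of equal support identical; or*
- *of type S.*

*The other layers are exceptional, and $r$ is their number.*

**Defects and paths.** For $\{i,j,h\}=\{0,1,2\}$, define the *slack* $\tau_{ij}(v)=v_{ih}+v_{hj}-v_{ij}$. A cost is *one-defect* if at most one of its six slacks is negative. If that slack is $\tau_{ij}$, its *defect pair* is the unordered pair $\{i,j\}$. A cost with no negative slack is a directed quasimetric. It is a *path* if, in addition, $\tau_{ij}=\tau_{ji}=0$ for some pair.

**Covering.** A finite set $H$ *covers* $x$ if $x\in\operatorname{conv}(H)+\mathbb R^6_+$. In that case $d^Tx\ge\min_{v\in H}d^Tv$ for all $d\ge0$. Hence a set of word values that covers all word values is sufficient. Since $x\ge\sum_s\mu_sv_s$ implies $K(q)x\ge\sum_s\mu_sK(q)v_s$,

$$H\text{ covers }x,\quad H'\text{ covers all children of members of }H\quad\Longrightarrow\quad H'\text{ covers all children of }x. \tag{2}$$

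We may therefore work backward from $\{g\}$, keeping at each layer any set of children that covers the others. A *menu* for $v$ is a finite set of laws whose children cover all children of $v$.

## 3 Comparing laws without matrix calculations

Write $\theta_{ij}(q)=\Pr_q(F(i)=F(j))$ for the probability that rows $i$ and $j$ *meet*.

**Lemma 2 (Meeting identity).** *For $i\ne j$,*

$$[K(q)v]_{ij}=\kappa_{ij}-\lambda_{ij}\,\theta_{ij}(q),$$

*where $\kappa_{ij}$ does not depend on $q$, and*

$$\lambda_{ij}=\begin{cases}\tau_{m(j),m(i)}(v)&\text{if }m(i)\neq m(j),\\ (v_{ab}+v_{ba})/2&\text{if both rows have support }\{a,b\}.\end{cases}$$

*Proof.* In the first case, the supports are $\{c,a\}$ and $\{c,b\}$, with $a=m(j)$ and $b=m(i)$. Put $\alpha=P(i,c)$ and $\beta=P(j,c)$. The outcomes $(c,c),(a,c),(c,b),(a,b)$ of $(F(i),F(j))$ have probabilities

$$\theta_{ij},\qquad \beta-\theta_{ij},\qquad \alpha-\theta_{ij},\qquad 1-\alpha-\beta+\theta_{ij}. \tag{3}$$

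In the second case, $(a,b)$ and $(b,a)$ have probabilities $(1-\theta_{ij}\pm\delta)/2$, where $\delta=P(i,a)-P(j,a)$. Substitute into (1). □

For a one-defect $v$, call the row pair $\{i,j\}$ *contested* if $\{m(i),m(j)\}$ is the defect pair of $v$. All other pairs have nonnegative coefficients $\lambda$. This gives the *comparison rule*:

> Increasing uncontested meeting probabilities, while fixing the contested ones, does not increase any coordinate of the child.

**Lemma 3 (Slacks of a child).** *Let $v$ be a cost.*

*(a) Suppose $v$ is one-defect and $q$ charges at most one permutation. Then $K(q)v$ is one-defect. If it has a defect pair, that permutation maps it onto the defect pair of $v$.*

*(b) If $\{i,j,h\}=\{0,1,2\}$ and $F(h)\in\{F(i),F(j)\}$ almost surely, then $K(q)v$ is a path.*

*Proof.* For any ordering $i,j,h$ of the states,

$$\tau_{ij}(K(q)v)=\mathbb E\big[v_{F(i),F(h)}+v_{F(h),F(j)}-v_{F(i),F(j)}\big].$$

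The integrand is zero if $F(h)\in\{F(i),F(j)\}$, and nonnegative if $F(i)=F(j)$. Otherwise $F$ is a permutation and the integrand is $\tau_{F(i),F(j)}(v)$. This proves (a). In (b) no permutation occurs, so all slacks are nonnegative, and $\tau_{ij}=\tau_{ji}=0$. □

## 4 A sharp lower-bound function with horizon-independent representation

**Theorem 4 (Temporal compression).** *Let $g$ be a rational one-defect cost, and put $N=n+B^*+1$. There is a sufficient family of at most $4\cdot80^r$ values. The family, the sharp minimum, an attaining complete SCM and a certificate can be constructed and checked in $O(80^rN^3+N^6)$ bit operations.*

Directed quasimetrics are one-defect, and $4\cdot80^r\le7\cdot490^r\le(392n+81)490^r$. Theorem 4 thus implies both cardinality bounds of the source theorem, as well as its $O(490^{2r}N^{12})$ bit bound.

**Remove one permutation at an exceptional layer.**

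**Lemma 5.** *At an exceptional layer, every one-defect cost has a menu of at most $20$ laws, all with one-defect children.*

*Proof.* The layer has type D or X, and allows exactly two permutations $\sigma,\sigma'$. We choose a row $h$ at which they differ.

- In type D they differ at every row, and at most one pair is contested. Take $h$ outside that pair, if there is one.
- In type X, one state $b$ is reachable only from one row $j$, so $\sigma(j)=\sigma'(j)=b$. Every contested pair contains $j$. Take $h\neq j$.

Given $q$, move mass $\min\{q_\sigma,q_{\sigma'}\}$ from each permutation to the map obtained by giving it the other's value at $h$. The marginals are unchanged, and neither new map is a permutation. No meeting probability decreases, because permutations have no meetings. No contested pair meets in a new map: in type D its rows are untouched, and in type X row $j$ still goes to $b$. By the comparison rule, the child does not increase.

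The new law lies in one of the faces $\{q_\sigma=0\}$ and $\{q_{\sigma'}=0\}$ of $Q_t$. Their vertices therefore form a menu, with one-defect children by Lemma 3(a).

Seven corners of a cube affinely span $\mathbb R^3$, so each face has seven nonnegative variables and four independent equations. It thus has dimension at most three and at most seven facets. By Euler's formula it has at most $2\cdot7-4=10$ vertices. □

**List the choices at a compressible layer.** Let $U$ be uniform on $[0,1)$.

At an S layer with support $\{a,b\}$, the *threshold law* sets $F(i)=a$ exactly when $U<P(i,a)$.

At a D-fair layer, the *fold at row $h$* gives probability $1/2$ to each of

$$(F(h),F(i),F(j))=(m(j),m(j),m(h)),\qquad (F(h),F(i),F(j))=(m(i),m(h),m(i)).$$

It has $\theta_{hi}=\theta_{hj}=1/2$ and $\theta_{ij}=0$. It reads a cost only on the two pairs containing $m(h)$.

At an X-matched layer, let the *duplicate* rows $i,k$ have support $\{c,a\}$, and the *singleton* row $j$ have support $\{c,b\}$. Call $a,b$ the *private states*. Put

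$$\alpha=P(i,c)=P(k,c),\quad \beta=P(j,c),\quad x_-=\max\{0,\alpha+\beta-1\},\quad x_+=\min\{\alpha,\beta\}.$$

For $x,y\in[x_-,x_+]$, the law $q(x,y)$ sends rows $j,i,k$ to $c$ exactly when $U$ lies, respectively, in

$$[0,\beta),\qquad[\beta-x,\ \beta-x+\alpha),\qquad[\beta-y,\ \beta-y+\alpha).$$

These intervals lie in $[0,1)$ and give

$$\theta_{ij}=x,\qquad\theta_{kj}=y,\qquad\theta_{ik}=1-2|x-y|. \tag{4}$$

The four *corner laws* have $x,y\in\{x_-,x_+\}$. A corner law and its child are *straight* if $x=y$, and *crossed* otherwise.

**Lemma 6 (Local menus).** *Let $v$ be one-defect.*

*(S) The threshold law alone is a menu, and its child is a path.*

*(D) The three folds form a menu, and their children are paths. If $v$ is a path, one fold suffices.*

*(X) The four corner laws form a menu, and the straight children are paths. If $\{a,b\}$ is not a defect pair of $v$, one straight law suffices. If it is, the two crossed children are one-defect, and their only possible defect pairs are $\{i,j\}$ and $\{k,j\}$, respectively.*

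*In particular, at every compressible layer a path has a one-law menu whose child is a path.*

*Proof.* (S) No pair is contested, and the threshold law attains every upper bound $\theta_{ij}\le1-|P(i,a)-P(j,a)|$. The row with median $P(\cdot,a)$ always meets another row, so Lemma 3(b) applies.

(D) Every law has $\theta_{ij}\le1/2$. No state is reachable from all three rows, so the meeting events are disjoint and $\theta_{01}+\theta_{02}+\theta_{12}\le1$. At most one pair is contested. Raise two uncontested coordinates within $[0,1/2]$ until the sum is $1$, and call the result $\theta'$. The mixture that gives weight $1-2\theta'_{ij}$ to the fold at $h$ has meeting probabilities $\theta'$. By the comparison rule, the folds form a menu. Their children are paths by Lemma 3(b).

If $v$ is a path, choose $i,j$ so that both slacks on $\{m(i),m(j)\}$ vanish. Then $\theta_{ij}$ does not affect the child, and the fold at $h$ maximizes the other two meeting probabilities.

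(X) Given any law, put $x=\theta_{ij}$ and $y=\theta_{kj}$. By (3), both lie in $[x_-,x_+]$. If, say, $x\ge y$, then $\Pr(F(i)=c,F(k)=a)\ge x-y$. The opposite disagreement is equally likely, because the two rows are identical. Hence $\theta_{ik}\le1-2|x-y|$. The duplicate pair is never contested, so $q(x,y)$ has a child that is no larger.

By (4) and Lemma 2, that child is affine in $(x,y)$ on each of the triangles $x\ge y$ and $x\le y$. It is therefore a convex combination of corner children. Straight laws have $F(i)=F(k)$, so their children are paths. If $\{a,b\}$ is not a defect pair, nothing is contested, and $q(x_+,x_+)$ maximizes all three meeting probabilities.

Finally, a permutation requires $F(j)=b$, that is, $U\ge\beta$. On that event, under $q(x_+,x_-)$, $F(i)=c$ implies $F(k)=c$. The only permutation charged is thus $(i,k,j)\mapsto(a,c,b)$, which maps $\{i,j\}$ onto $\{a,b\}$. Apply Lemma 3(a), and exchange $i,k$ for the other crossed law. □

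**Discard redundant children of a crossed child.** Paths never branch, so only crossed children can enlarge a family within a block.

**Lemma 7 (Two-step redundancy).** *At an X-matched layer with singleton row $j$, let $M$ be a crossed child, and let $C,C'$ be the straight children of the same parent. Let $q$ be a law of the preceding layer that is either*

*(a) a fold at a row whose omitted state is not $j$, or*

*(b) a straight law of an X-matched layer in which $j$ is a private state.*

*Then $\{K(q)C,K(q)C'\}$ covers $K(q)M$.*

*Proof.* Let $i,k$ be the states other than $j$. By (4) and Lemma 2, we can name $C,C'$ so that, in both orientations of each pair,

$$M=C\ \text{ on }\{i,j\},\qquad M=C'\ \text{ on }\{k,j\},\qquad M\ge0=C=C'\ \text{ on }\{i,k\}.$$

(a) The fold reads only $\{i,j\}$ and $\{i,k\}$, where $M\ge C$, or only $\{k,j\}$ and $\{i,k\}$, where $M\ge C'$.

(b) A straight law produces two random states: the shared successor of its duplicate rows and the successor of its singleton row. Since $j$ is private, only one of them can equal $j$. Call it $Y$, and call the other $Z\in\{i,k\}$. Each coordinate of $u\mapsto K(q)u$ is one of the functionals $0$, $\mathbb E u_{YZ}$ and $\mathbb E u_{ZY}$.

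Put $\mu=\Pr(Y=j,Z=i)$ and $\mu'=\Pr(Y=j,Z=k)$, so that $\mu+\mu'>0$. The straight children $C,C'$ do not distinguish $i$ from $k$. Hence $\mathbb E C_{YZ}=(\mu+\mu')C_{ji}$ and $\mathbb E C'_{YZ}=(\mu+\mu')C'_{jk}$, and

$$\mathbb E M_{YZ}\ \ge\ \mu C_{ji}+\mu'C'_{jk}\ =\ \frac{\mu\,\mathbb E C_{YZ}+\mu'\,\mathbb E C'_{YZ}}{\mu+\mu'} .$$

The same calculation, with the same weights, holds for $ZY$. □

**Carry four values through a block.**

**Proposition 8 (Four words per block).** *Fix a run of compressible layers and a one-defect cost $v$ at its end. There are at most four words whose values on $v$ are one-defect and cover the values of all words.*

*Proof.* For an empty run, keep $v$. Otherwise, work backward and maintain a covering family of attained values in one of two forms:

- **(I)** at most four paths;
- **(II)** two paths $A,B$ and the two crossed children $M,M'$ of one parent, as in the last case of Lemma 6(X), where $\{A,B\}$ covers that parent's straight children $C,C'$.

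At the last layer of the run, Lemma 6 gives (I), or (II) with $\{A,B\}=\{C,C'\}$. It also shows that (I) persists.

Suppose (II) holds, and let $j$ be the singleton row of the layer just processed. At the preceding layer, replace $A,B$ by the path children $A',B'$ from their one-law menus. By (2), $\{A',B'\}$ covers every child of $C$ and $C'$. It therefore covers every child of $M$ or $M'$ described in Lemma 7, and these can be discarded. There are three cases.

1. *The layer is D-fair.* Lemma 7(a) leaves one fold for each of $M,M'$. This gives (I).
2. *The layer is X-matched, and its private states form the defect pair of one crossed child, say $M$.* By Lemma 6(X), this pair contains $j$ and is not a defect pair of $M'$. Thus $M'$ needs only a straight law. Lemma 7(b) discards the straight children of both $M$ and $M'$. What remains is $A',B'$ and the two crossed children of $M$, which gives (II).
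3. *The layer is any other compressible layer.* Each of $M,M'$ has a one-law menu with a path child. This gives (I).

In both forms, every value is one-defect. □

*Proof of Theorem 4.* The exceptional layers separate $r+1$ possibly empty compressible runs. Starting from $\{g\}$, apply Proposition 8 to each current value at each run, and Lemma 5 at each exceptional layer. All retained values are attained and one-defect. By (2), the final family covers all word values, so it is sufficient. Its size is at most

$$4^{r+1}\,20^r=4\cdot80^r .$$

The same bound holds at every intermediate time. Appendix A gives the certificate, the SCM and the bit count. □

## 5 A boundary: four values can be necessary

**Proposition 9.** *There is an instance with $r=0$ for which every sufficient family has at least four values.*

*Proof.* Take one X-matched layer with $\alpha=\beta=1/2$. Let $g_{ab}=3$, and let the other off-diagonal entries equal $1$. Only $\tau_{ab}$ is negative. For any law, put $x=\theta_{ij}$ and $y=\theta_{kj}$. By (3), the coordinates $ij,ji,kj,jk$ of the child are

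$$1+x,\qquad1-x,\qquad1+y,\qquad1-y,$$

and every $(x,y)\in[0,1/2]^2$ occurs. Put entrance mass $1/2$ on one orientation of $\{i,j\}$ and $1/2$ on one orientation of $\{k,j\}$. The four such entrances force the four different corners of the square, and hence four different values. □

We do not claim that the base $80$ is optimal.

## 6 Related work

**The source proof.** The model, the one-defect hypothesis and the original theorem are due to Anonymous (2026). Several ideas reproved above also come from that paper:

- pulling back slacks along a map (its equation (28));
- removing one of two permutations (its Lemma 8);
- the folds, which it calls coalescers, and the four laws at a matched layer (its Appendix C.3 and Lemma 10);
- the distinct defect pairs of the two crossed children (its Lemma 11);
- the fact that path costs need no branching (its Lemma 12).

Appendix A follows its approach to certificates and SCM recovery. Its exactness criterion (its Theorem 2) is a separate result and is not used here.

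Two steps differ. Working with meeting probabilities removes the operator identities, boundary relabellings, seven-word reduction, conditional repair and slack tables of its Appendices C.3 and C.4. Lemma 7 is, to our knowledge, new. It removes both the separate treatment of quasimetric histories and the first-entry count, and with them the dependence on $n$.

**Couplings.** The laws in $Q_t$ are the grand couplings studied by Grimmett & Holmes (2025). The table (3) and its range are classical (Fréchet, 1951), and the threshold law is the usual inverse-transform coupling (see Fill & Machida, 2002). The inequality $\sum\theta_{ij}\le1$ for a D-fair layer is the opening example of Angel & Spinka (2019). Qi & Xiong (2026) use a related inequality on pairwise disagreements to obtain closed-form bounds in a two-stage, three-state model, and extend these through binary suffixes.

**Value vectors.** Backward propagation and pruning of vectors that represent a piecewise-linear value function are standard for partially observable control (Smallwood & Sondik, 1973; Cassandra et al., 1997). Statement (2) is that principle.

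## A CERTIFICATE, SCM RECOVERY AND BIT COST

**Construction.** Let $H_t$ be the family retained at time $t$, with $H_n=\{g\}$. Store each member with its law and a pointer to its parent. There are $O(80^rN)$ records in total.

Each record takes $O(1)$ rational operations. The choices in Proposition 8 require only slack tests. The menu of Lemma 5 consists of the vertices of $Q_t$ that charge at most one permutation, and all vertices are found by trying the $\binom84$ candidate bases.

Let $D_t$ be a common denominator of $P_t$. By the explicit formulas, or by Cramer's rule for vertices, every law used at time $t$ has a denominator dividing $\gamma D_t$, for an absolute integer $\gamma$. Each retained value therefore has a denominator of $O(N)$ bits. Its entries lie in $[0,\max g]$, so its numerators also have $O(N)$ bits. With schoolbook arithmetic, constructing $H_0$ and minimizing $d^Tv$ over it cost $O(80^rN^3)$ bit operations.

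**Certificate.** The certificate contains the records above. For each $v\in H_{t+1}$ and each vertex $q$ of $Q_t$, it also lists members $u_s\in H_t$ and weights satisfying

$$\mu_s\ge0,\qquad\sum_s\mu_s=1,\qquad\sum_s\mu_su_s\le K_t(q)v. \tag{5}$$

The construction identifies at most $20$ members for which (5) is feasible. At an exceptional layer, they are the menu children of $v$. Within a run, they are the at most four values descended from the same input as $v$. So (5) is a system of bounded size, and basis enumeration finds $O(N)$-bit weights in $O(1)$ rational operations.

The checker verifies that every stored law is feasible and recomputes every stored child. It then enumerates the vertices of each $Q_t$ and tests (5). Since $K_t$ is affine in $q$, these tests show that $H_t$ covers all children of $H_{t+1}$. By (2), they certify sufficiency for every entrance. Comparing the numbers $d^Tv$ for $v\in H_0$ then certifies the minimum. Producing and checking the certificate cost $O(80^rN^3)$.

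**Complete SCM.** The full input is an explicit transition table with two actions and $n+2$ steps. It specifies a factual path of probability one and the actions of two query worlds. In the first step, both query worlds read one random selector row. In the second, they are routed deterministically to core states, and $d_{ij}$ is the selector mass routed to $(i,j)$. They then use the same actions through the $n$ layers. Every row other than the selector and the core rows is deterministic.

A compatible SCM draws, independently at each step, a complete response table with the prescribed row marginals, shared by all worlds. Its only freedom is the word $w$. Equal states stay equal and cost zero, so its expected cost is $d^TV_w$.

Follow the pointers from a minimizer in $H_0$ to obtain a word. Extend each charged map by the deterministic rows. Use one table for each selector outcome and one for the routing step. This is an attaining complete SCM with $O(N)$ tables, each of $O(N)$ entries.

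Checking all its marginals takes $O(N^2)$ rational operations. Replaying the joint distribution of the factual and two query worlds involves $O(N^3)$ state triples and $O(N)$ tables. That takes $O(N^4)$ operations on $O(N)$-bit numbers, or $O(N^6)$ bit operations. The total is $O(80^rN^3+N^6)$, which completes the proof of Theorem 4. □
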